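\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\DeclareMathOperator{\MRR}{MRR}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of Metric Degradation\\ Under the Open-World Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knowledge graph usually lacks many true facts, and ranking-based evaluation penalizes a completion model for finding them. Yang, Lin and Zhang (2022) quantified this effect: up to an explicit error, the expected mean reciprocal rank (MRR) is a logarithmic function of the strength of the model. Their proof differentiates binomial distribution functions, sums the derivatives, and integrates back. In this paper, we prove their theorem in a few lines, for all parameter values and with the full error bound. Up to normalization, their expression for the MRR is the mean time that the last of several exponential clocks has left to run at a fixed time $t$. Subtracting $t$ from the total running time gives the logarithm, and this is exact unless every clock has already stopped. The same clocks derive the expression from the ranking model and cover the case in which missing facts are correlated with predictions.
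\end{abstract}

\section{Introduction}

A knowledge graph (KG) records only part of the true facts about its entities. When a knowledge graph completion (KGC) model is tested on a query, an unrecorded true answer is treated as wrong, and it pushes down every test answer ranked behind it. \citet{yang} call this the \emph{open-world problem}. They consider a query with $N$ answers, each missing with probability $\beta$ and recognized by the model with probability $\ell$. Their main result, Theorem~4.1, approximates the expected mean reciprocal rank (MRR) by
\[
\frac{\ln\ell+\ln\beta+\ln(N+2)+\gamma}{\beta(N+1)},
\]
where $\gamma$ is Euler's constant. Equal gains in strength therefore produce ever smaller gains in the metric, which they call \emph{metric degradation}. Can this logarithm be seen without calculating with binomial sums?

To show the idea, take their values $N=43$, $\beta=0.35$ and $\ell=0.7$. Start $44$ clocks with independent exponential lifetimes of mean $1$. The last one stops at a time $T$ whose mean is the harmonic number $H_{44}\approx4.373$. Now inspect the clocks at time $t=\ln(1/(\ell\beta))\approx1.406$. Each is still running with probability $\ell\beta$, which is the probability that an answer is both missing and recognized. We will see that $\beta(N+1)$ times the main term $\hat\E$ of the expected MRR is \textbf{exactly the mean time left until all clocks have stopped}. The time left is $T-t$, except in the rare case $T<t$. Thus $\hat\E\approx(4.373-1.406)/15.4\approx0.193$. A change of model strength only moves the inspection time, as Table~\ref{tab:example} shows.

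\begin{table}[ht]
\centering
\caption{The clock computation for $N=43$ and $\beta=0.35$.}
\label{tab:example}
\begin{tabular}{ccccc}
\toprule
strength $\ell$ & inspection time $t$ & $H_{44}-t$ & $P(T\le t)$ & $\hat\E(\MRR)$\\
\midrule
0.5 & 1.743 & 2.630 & $2\times10^{-4}$ & 0.171\\
0.7 & 1.406 & 2.966 & $4\times10^{-6}$ & 0.193\\
1.0 & 1.050 & 3.323 & $6\times10^{-9}$ & 0.216\\
\bottomrule
\end{tabular}
\end{table}

Our main contribution is the proof of the degradation theorem that follows from this observation. Furthermore, a symmetry of the same clocks derives the formula for $\hat\E$ from the ranking model, so no lemma of \citet{yang} is assumed. Finally, their extension to correlated missing facts follows by changing one parameter and one factor.

\section{Background and related work}
\label{sec:background}

\paragraph{KG evaluation}
KGC models are usually scored by a function of the filtered ranking \citep{bordes}. \citet{sun} show that the treatment of ties affects the scores, and \citet{hoyt} study the means and variances of the metrics under random ranking. \citet{yang} introduce the model of missing facts used here. \citet{moon} apply their criterion, the derivative of the expected metric with respect to model strength, to a wider family of metrics. We know of no second proof of the degradation theorem in the literature.

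\paragraph{Binomial sums of harmonic numbers}
Write $H_b=\sum_{k=1}^b1/k$, with $H_0=0$. The theorem amounts to an estimate of $\E H_B$ for a binomial variable $B\sim\mathcal B(n,p)$. This quantity is classical. \citet[\S1.2.7, Theorem~A]{knuth} solves a recurrence to obtain, in other variables,
\begin{equation}
\label{eq:classical}
\E H_B=H_n-\sum_{j=1}^n\frac{(1-p)^j}{j},
\end{equation}
and deduces that $0<\E H_B-H_n-\ln p<(1-p)^{n+1}/(p(n+1))$ for $0<p<1$. \citet{boyadzhiev} derives \eqref{eq:classical} by Euler's transform, and \citet{mneimneh} gives a probabilistic proof; see \citet{elkhiri} for extensions. So the approximation $\E H_B\approx H_n+\ln p$ is not new. We reach it without \eqref{eq:classical}.

\paragraph{Exponential clocks}
Independent exponential lifetimes form the textbook linear death process, whose population at a fixed time is binomial. The mean of their maximum is also well known; see \citet{renyi}. \citet{peterson} and \citet{vellaisamy} prove other binomial identities by computing the Laplace transform of this maximum in two ways. We borrow these tools. What we add is the identification of the open-world MRR with a remaining lifetime, and the resulting proof of the error bound.

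\section{Open-world model}
\label{sec:model}

In this section, we state the model of \citet{yang} and define the clocks. Fix a query and discard its training answers. There remain $N\ge1$ true answers and $D\ge1$ entities that are not answers. Fix a \emph{sparsity} $\beta\in(0,1]$ and a \emph{strength} $\ell\in(0,1]$.

\begin{definition}[Open-World Ranking]
Each true answer is \emph{missing} with probability $\beta$ and is otherwise a \emph{test answer}. Each true answer is \emph{recognized} with probability $\ell$. All these choices are independent, and non-answers are never recognized. Recognized entities are listed before the others, in uniformly random order within each class. The \emph{filtered ranking} $\bm r(e)$ of a test answer $e$ is one plus the number of missing answers and non-answers listed before it.
\end{definition}

\begin{definition}[Ranking-Based Metric]
For a nonincreasing function $h:\mathbb N_+\to[0,1]$, the metric $\mathfrak M$ is the average of $h(\bm r(e))$ over the test answers. MRR is the case $h(k)=1/k$.
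\end{definition}

This average needs a convention when all $N$ answers are missing. We add one extra test answer $e_0$, the \emph{probe}, which is recognized and listed by the same rules. It changes no other filtered ranking. It enters $\mathfrak M$ only when there is no other test answer, and then $\mathfrak M=h(\bm r(e_0))$. This convention reproduces the formula of \citet{yang}. Assigning any other value in $[0,1]$ changes $\E(\mathfrak M)$ by at most $\beta^N$.

In the rest of the paper, we write $x^+=\max\{x,0\}$ and
\[
n=N+1,\qquad p=\ell\beta,\qquad t=\ln(1/p).
\]

\begin{definition}[Clocks]
\label{def:clocks}
Let $T_0,\dots,T_N$ be independent standard exponential variables, so that $P(T_i>x)=e^{-x}$ for $x\ge0$, and let $T=\max_iT_i$. Clock $i$ \emph{survives} if $T_i>t$, which has probability $p$. The number of survivors is $B\sim\mathcal B(n,p)$.
\end{definition}

\section{Theoretical analysis on metric degradation}
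\label{sec:theory}

We state the results here and prove them in Appendix~\ref{app:proof}.

\subsection{Expectation under independence}

Let $\hat\Phi$ be the distribution function of $\mathcal B(N+1,\ell\beta)$. The quantity studied by \citet{yang} is
\begin{equation}
\label{eq:hat}
\hat\E(\mathfrak M)=\frac1{\beta(N+1)}\sum_{k=0}^Nh(k+1)\bigl(1-\hat\Phi(k)\bigr)
=\frac1{\beta n}\sum_{k=1}^nh(k)\,P(B\ge k).
\end{equation}
The first statement explains why this is the main term of the expected metric.

\begin{lemma}[Main Term of the Metric]
\label{lem:main}
We have $\E(\mathfrak M)=\hat\E(\mathfrak M)+\delta$, where
\[
0\le\delta\le\frac{1-\ell}{D+1}\sum_{k=1}^{D+1}h(k).
\]
\end{lemma}

For MRR the bound on $\delta$ is $(1-\ell)H_{D+1}/(D+1)$. This slightly corrects the bound $(1-\ell)(\ln D)/D$ in Lemma~4.1 of \citet{yang}, which fails for small $\beta$ (Appendix~\ref{app:lemma}). Their theorem concerns only $\hat\E$ and is unaffected. We state it next. Its proof uses \eqref{eq:hat} and the clocks, and does not depend on Lemma~\ref{lem:main}.

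\begin{theorem}[Logarithmic Degradation of MRR]
\label{thm:mrr}
For $N\ge1$ and $\ell,\beta\in(0,1]$, let $\hat\E=\hat\E(\MRR)$ and
\[
\tilde\E=\frac{\ln\ell+\ln\beta+\ln(N+2)+\gamma}{\beta(N+1)}.
\]
Then
\begin{equation}
\label{eq:signed}
-\frac1{2\beta(N+1)^2}\;\le\;\hat\E-\tilde\E\;\le\;(1-\ell\beta)^{N+1}\,\frac{\ln(1/(\ell\beta))}{\beta(N+1)}.
\end{equation}
In particular,
\begin{equation}
\label{eq:original}
|\hat\E-\tilde\E|\le\max\left\{\frac1{2\beta(N+1)^2},\;
\frac{(1-\ell\beta)^{N+1}}{1-(1-\ell\beta)^{N+1}}\cdot\frac{\ln(1/(\ell\beta))}{\beta(N+1)}\right\}.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:original} is Theorem~4.1 of \citet{yang}. Each part of it has a meaning for the clocks.
\begin{itemize}
\item The term $\ln(N+2)+\gamma$ approximates the mean total running time $H_{N+1}$. This accounts for the first error term.
\item The term $\ln\ell+\ln\beta=-t$ subtracts the time that has elapsed.
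\item With probability $(1-\ell\beta)^{N+1}$ all clocks stop before time $t$, and then we have subtracted too much, by at most $t$. This accounts for the second error term.
\end{itemize}

\subsection{Expectation under correlation}

\citet{yang} also let recognition depend on whether an answer is missing. Different answers remain independent, but a missing answer is recognized with probability $\ell_1\in(0,1]$, and a test answer, including the probe, with probability $\ell_2\in[0,1]$. The following corollary gives their Theorem~4.3 and implies the bound on $|\hat\E-\tilde\E|$ in their appendix.

\begin{corollary}[Degradation with Correlation]
\label{cor:correlation}
In this model $\E(\MRR)=\hat\E+\delta$, where $0\le\delta\le(1-\ell_2)H_{D+1}/(D+1)$ and $\hat\E$ is $\ell_2/\ell_1$ times the value of \eqref{eq:hat} for MRR at $\ell=\ell_1$. With
\[
\tilde\E=\frac{\ell_2}{\ell_1}\cdot\frac{\ln\ell_1+\ln\beta+\ln(N+2)+\gamma}{\beta n},
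\]
we have
\[
-\frac{\ell_2}{2\ell_1\beta n^2}\le\hat\E-\tilde\E\le(1-\ell_1\beta)^n\,\frac{\ell_2\ln(1/(\ell_1\beta))}{\ell_1\beta n}.
\]
\end{corollary}

\section{Relationship between the clocks and earlier arguments}

To obtain \eqref{eq:hat}, \citet{yang} interchange a double sum and shift its binomial coefficients. To estimate it, they differentiate the binomial distribution function by a telescoping sum, add the derivatives by the binomial theorem, integrate a differential inequality, and rearrange the result into two error bounds. Here the first calculation is replaced by the fact that all clocks are equally likely to be the $k$-th longest-lived survivor. The second is replaced by the identity $(T-t)^+=T-t+(t-T)^+$. The form \eqref{eq:signed} is a little sharper than \eqref{eq:original}, but it can also be extracted from an intermediate inequality of theirs.

Another proof could be assembled from the work cited in Section~\ref{sec:background}. One would prove the exact identity \eqref{eq:classical}, compare its sum with the Taylor series of $\ln p$, and bound the tail of that series. The clocks avoid all three steps, because they never evaluate the sum. The logarithm enters through the choice of $t$, and the remainder is bounded by the probability of one event times its largest possible effect. All three routes use the standard comparison of $H_n$ with $\ln(n+1)+\gamma$. Beyond it, ours needs only memorylessness and the mean of an exponential maximum, which takes one line to compute.

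\section{Conclusion and future work}

In this paper, we prove the logarithmic degradation of MRR by reading its expectation as a remaining lifetime. Keeping each answer with probability $\ell\beta$ is the same as letting exponential clocks run for time $\ln(1/(\ell\beta))$, and the theorem follows by subtracting that time. We treat only expectations. \citet{yang} estimate the variance of the metric numerically in their study of inconsistent comparisons, and it would be useful to know whether the clocks give an equally short estimate for it.

\appendix
\section{Appendix}
\subsection{Proof}
\label{app:proof}

\subsubsection{Lemma~\ref{lem:main}}
\label{app:lemma}

\begin{proof}
Given the set of missing answers, the filtered ranking of every test answer has the same law as $\bm r=\bm r(e_0)$. Hence $\E(\mathfrak M)=\E h(\bm r)$. Let $Y$ be the event that the probe is recognized.

Given $Y$, each of the $N$ answers is both missing and recognized with probability $p$, independently, and $\bm r$ is the position of the probe in a uniformly random order of itself and these answers. Given $T_0>t$, each of the other $N$ clocks survives with probability $p$, independently, and sorting the survivors by decreasing lifetime puts them in uniformly random order. So $\bm r$ given $Y$ has the law of the position of clock $0$ given $T_0>t$.

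For $1\le k\le n$, the $n$ events ``clock $i$ is the $k$-th longest-lived survivor'' are equally likely and partition $\{B\ge k\}$, apart from ties of probability zero. Each therefore has probability $P(B\ge k)/n$. Dividing by $P(T_0>t)=p$ gives
\begin{equation}
\label{eq:law}
P(\bm r=k\mid Y)=\frac{P(B\ge k)}{np}.
\end{equation}
Since $P(Y)=\ell$, the event $Y$ contributes exactly \eqref{eq:hat} to $\E h(\bm r)$.

The remaining contribution $\delta\ge0$ comes from an event of probability $1-\ell$, on which the probe is tied with the $D$ non-answers. Then $\bm r$ is at least its position among these $D+1$ entities, which is uniform. Since $h$ is nonincreasing, the bound on $\delta$ follows.
\end{proof}

The last comparison is an equality when no answer is missing. So for MRR, $\delta$ tends to $(1-\ell)H_{D+1}/(D+1)$ as $\beta\to0$. For $\ell<1$ this limit exceeds $(1-\ell)(\ln D)/D$, because $H_{D+1}>\ln D+\gamma$ and $\gamma>1/e\ge(\ln D)/D$. This justifies the correction noted after the lemma.

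\subsubsection{Theorem~\ref{thm:mrr}}

We use two standard facts, both verified in Appendix~\ref{app:facts}.
\begin{itemize}
\item[(a)] The maximum of $b$ independent standard exponential variables has mean $H_b$. The maximum of none is taken to be $0$.
\item[(b)] The number $\varepsilon_n=\ln(n+1)+\gamma-H_n$ lies in $[0,1/(2n)]$.
\end{itemize}

\begin{proof}
Condition on which clocks survive. By memorylessness, the remaining lifetimes $T_i-t$ of the $B$ survivors are independent standard exponential variables. Their maximum is $(T-t)^+$. Thus (a) and \eqref{eq:hat} give
\[
\E(T-t)^+=\E H_B=\sum_{k=1}^n\frac{P(B\ge k)}k=\beta n\,\hat\E.
\]
Now $(T-t)^+=T-t+(t-T)^+$ and $\E T=H_n$, while $\beta n\,\tilde\E=H_n-t+\varepsilon_n$ by definition. Hence
\[
\beta n\,(\hat\E-\tilde\E)=\E(t-T)^+-\varepsilon_n.
\]
Here $0\le\E(t-T)^+\le t\,P(T\le t)=t(1-p)^n$, and $0\le\varepsilon_n\le1/(2n)$ by (b). This proves \eqref{eq:signed}, and \eqref{eq:original} follows because $0<1-(1-p)^n\le1$.
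\end{proof}

\subsubsection{Corollary~\ref{cor:correlation}}

\begin{proof}
An answer is now both missing and recognized with probability $\ell_1\beta$, and $P(Y)=\ell_2$. The proof of Lemma~\ref{lem:main} gives \eqref{eq:law} with $p=\ell_1\beta$, and hence the stated $\hat\E$ and bound on $\delta$. Apply \eqref{eq:signed} at $\ell=\ell_1$ and multiply by $\ell_2/\ell_1$.
\end{proof}

\subsection{Details of the two standard facts}
\label{app:facts}

For (a), the maximum $M_b$ satisfies $P(M_b>x)=1-(1-e^{-x})^b$. Integrating these tails gives, for $b\ge1$,
\[
\E M_b-\E M_{b-1}=\int_0^\infty e^{-x}(1-e^{-x})^{b-1}\,\mathrm dx=\frac1b.
\]

For (b), we have $\varepsilon_j\to0$ by the definition of $\gamma$. Since $0\le x-\ln(1+x)\le x^2/2$ for $x\ge0$,
\[
0\le\varepsilon_{j-1}-\varepsilon_j=\frac1j-\ln\Bigl(1+\frac1j\Bigr)\le\frac1{2j^2}\le\frac1{2(j-1)}-\frac1{2j}\qquad(j\ge2).
\]
Summing over $j>n$ gives $0\le\varepsilon_n\le1/(2n)$.

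\end{document}
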